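# Multi-distribution Learning: From Logarithmic to Linear Support under Lexicographic Min-Max Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many hypotheses a randomized policy must mix in multi-distribution learning (MDL) with $k$ distributions. Exact min-max optimality can require $k$ hypotheses, but an additive error $\varepsilon$ reduces this to $O(\varepsilon^{-2}\log k)$. We ask whether a similar saving is available for $\varepsilon$-lexicographic min-max (lex-min-max) optimality, the criterion recently brought to MDL by Wang, Syed, Schapire and Abernethy. We show that almost none is. For every fixed $\varepsilon\le1/80$, some instances force every $\varepsilon$-lex-min-max optimal policy to mix $\Omega(k)$ hypotheses, even when the distributions are known. We also determine the saving up to lower-order terms in the exponent: as $k\to\infty$ and then $\varepsilon\to0$, the worst-case support size is
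$$\big(1-e^{-(1+o(1))/\varepsilon}\big)\,k.$$
The lower bound uses a polytope that acts as a counter and turns polynomially small slack into a constant violation. The upper bound minimizes a piecewise linear objective chosen by a fixed-point argument.

**Keywords:** Multi-distribution Learning, Lexicographic Optimization, Sparse Mixed Strategies

## 1. Introduction

A learned model often has to serve several populations at once, as in collaborative learning (Blum et al., 2017), federated learning (Mohri et al., 2019) and group distributionally robust optimization (Sagawa et al., 2020). Multi-distribution learning (Haghtalab et al., 2022) models these tasks by evaluating one policy on $k$ distributions. Since the distributions may favor different hypotheses, the policy is usually a random mixture of hypotheses (Peng, 2024; Zhang et al., 2024).

Every hypothesis in the mixture has to be found and stored. For the min-max objective this cost is small. Althöfer (1994) and Lipton and Young (1994) showed that $O(\varepsilon^{-2}\log k)$ hypotheses sampled from an optimal mixture give an $\varepsilon$-optimal one. Polylogarithmic supports also suffice for approximate Nash and correlated equilibria of two-player games (Lipton et al., 2003; Soleymani et al., 2026).

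The min-max objective, however, controls only the largest risk. Wang et al. (2026) therefore proposed $\varepsilon$-lex-min-max optimality for MDL, which controls the sorted risks one rank at a time. They attain it by running no-regret dynamics on a regularized min-max game. Given how close their algorithm is to those for min-max MDL, it is natural to ask: *can an approximately lex-min-max optimal policy also be built from a few hypotheses?*

To our knowledge, this question has not been studied. Carathéodory's theorem gives a support of size $k$, already for the exact optimum. Hartman et al. (2025) compute leximin lotteries of polynomial support under a different notion of approximation. Flanigan et al. (2021) round fair lotteries to uniform ones while approximately preserving selection probabilities. Larsen et al. (2024) derandomize min-max MDL using predictors outside the hypothesis class. Closest to our lower bound are the instability examples of Diana et al. (2021), Henzinger et al. (2022) and Abernethy et al. (2024). These suggest that sampling from a given lexicographic solution may destroy its guarantee, but leave open that some other sparse policy has it.

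In this paper, we answer the question negatively and identify how much sparsity approximation does provide. Our contributions are:

- We construct instances in which every $\varepsilon$-lex-min-max optimal policy mixes at least $(1-e^{-1/\varepsilon+O(1/\sqrt\varepsilon)})k-o(k)$ hypotheses. At constant accuracy, this is an exponential separation from min-max optimality.
- We prove that every instance has an $\varepsilon$-lex-min-max optimal policy that mixes at most $(1-e^{-1/\varepsilon-1})k+2$ hypotheses. This improves on Carathéodory's bound by a constant fraction of $k$, and matches the leading term in the exponent of the lower bound.

## 2. Preliminaries

In this section, we fix notation, recall the optimality criterion, and define its support complexity.

**Notation** For a vector $\mathbf x$, we write $\sigma_j(\mathbf x)$ for its $j$-th largest entry. We write $[k]=\{1,\dots,k\}$, $\mathbf 1$ for the all-ones vector, and $\Delta(S)$ for the set of probability distributions on a finite set $S$. Logarithms are natural.

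**Basic setting** An instance consists of distributions $\mathcal D^{(1)},\dots,\mathcal D^{(k)}$, a finite hypothesis class $\mathcal H$, and a loss with values in $[0,1]$. Let $\mathbf r_h\in[0,1]^k$ list the expected losses of $h\in\mathcal H$ under the $k$ distributions. A policy $\mathbf q\in\Delta(\mathcal H)$ has risk vector $\mathbf r_{\mathbf q}=\sum_h\mathbf q(h)\mathbf r_h$ and support $\{h:\mathbf q(h)>0\}$.

### 2.1. Optimality and Support Complexity

Fix $\varepsilon\in(0,1)$. For vectors of equal length, we say that $\mathbf y$ **improves** $\mathbf x$ if there is a rank $j$ such that
$$\sigma_i(\mathbf y)\le\sigma_i(\mathbf x)\ \text{ for all } i<j,\qquad \sigma_j(\mathbf y)<\sigma_j(\mathbf x)-\varepsilon. \tag{1}$$

**Definition 1 ($\varepsilon$-lex-min-max optimality)** *A policy $\mathbf q$ is $\varepsilon$-lex-min-max optimal if there is no policy $\mathbf q'$ such that $\mathbf r_{\mathbf q'}$ improves $\mathbf r_{\mathbf q}$.*

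This restates Definition 2 of Wang et al. (2026). With utilities in place of risks, it is the $\varepsilon$-tradeoff leximax criterion of Henzinger et al. (2022) and the additive case of the criterion of Hartman et al. (2023).

**Definition 2 (Support complexity)** *Let $s(k,\varepsilon)$ be the smallest integer $s$ such that every instance with $k$ distributions has an $\varepsilon$-lex-min-max optimal policy with support size at most $s$.*

The exact lexicographic optimum satisfies Definition 1. Its risk vector lies on the boundary of $\mathrm{conv}\{\mathbf r_h\}$ in $\mathbb R^k$, so Carathéodory's theorem gives $s(k,\varepsilon)\le k$.

**Comparison with entrywise approximation** One could instead ask for risks within $\varepsilon$ of those of the exact optimum. Sampling achieves this with logarithmic support. Definition 1 asks for something different: no competitor may gain more than $\varepsilon$ at one rank without losing at an earlier rank. Our results concern the cost of this guarantee.

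## 3. The Support Complexity of Lexicographic Min-Max MDL

In this section, we state our results, beginning with the lower bound. For $\varepsilon\le1/80$, let
$$B=\frac1\varepsilon-69,\qquad A=B-2\sqrt{2B}>0. \tag{2}$$

**Theorem 1** *Fix $\varepsilon\in(0,1/80]$. For all sufficiently large $k$, there is a binary classification instance with $k$ distributions, the $0$–$1$ loss and $|\mathcal H|=k^{O(1)}$, together with at least*
$$(1-e^{-A})k-O(k^{3/4})$$
*pairwise disjoint subsets of $\mathcal H$, such that every $\varepsilon$-lex-min-max optimal policy assigns probability at least $\varepsilon/(2k)$ to each subset. The constant in $O(k^{3/4})$ depends only on $\varepsilon$.*

The coefficient $1-e^{-A}$ exceeds $0.8$ at $\varepsilon=1/80$ and $0.999999$ at $\varepsilon=1/100$. The result is asymptotic, and we have not optimized how large $k$ must be.

As in Klein and Young (2015), a bound on the support also bounds the number of iterations. Any method that mixes hypotheses returned one at a time by an oracle needs $\Omega(k)$ calls. This holds for every oracle, for randomized methods, and with unlimited data.

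The idea behind Theorem 1 is to compare a policy with one that has the same risks in a different order. We arrange that a policy with small support cannot have its main risks in decreasing order, while a competitor can. Sorting earns a tiny reward on one further distribution. A counter then converts this reward into a gain of more than $\varepsilon$ at a later rank.

### 3.1. An Objective with Sparse Minimizers

We next show that the exponent in Theorem 1 is correct to first order. Abernethy et al. (2024) and Wang et al. (2026) obtain lexicographic guarantees by minimizing $\sum_i\phi(x_i)$ over risk vectors $\mathbf x$, where $\phi$ is a steep exponential. We use a piecewise linear $\phi$ instead, in the spirit of Ogryczak and Śliwiński (2006). Risks on the same linear piece share a Lagrange multiplier, which reduces the support. The difficulty is that minimizers tend to put risks exactly at breakpoints. We therefore remove the breakpoint near which the most risks lie.

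Let
$$n=\lfloor e^{1+1/\varepsilon}\rfloor,\qquad \Lambda=\frac{kn}{\varepsilon},\qquad t_a=\varepsilon\sum_{i=2}^a\frac1i\quad(a\in[n]).$$
Then $t_1=0$ and $t_n>\varepsilon(\log(n+1)-1)>1$. Let $\psi_a$ be the function on $[t_1,t_n]$ that equals $1$ at $t_a$, equals $0$ at the other nodes, and is linear between consecutive nodes. Thus $\sum_a\psi_a(v)=1$ and $\sum_at_a\psi_a(v)=v$.

For $\mathbf x\in[0,1]^k$, define the mass of node $a$ by
$$\mu_a(\mathbf x)=\sum_{i=1}^k\psi_a(x_i).$$
A node is **crowded** for $\mathbf x$ if it has maximum mass. The masses sum to $k$, so a crowded node has mass at least $k/n$.

A **potential** is a continuous function $\phi:\mathbb R\to\mathbb R$ with $\phi(0)=0$ and slope $\kappa_a$ on $(t_a,t_{a+1})$ for $0\le a\le n$, where $t_0=-\infty$, $t_{n+1}=\infty$ and $1=\kappa_0\le\dots\le\kappa_n$. It is **adapted** to $\mathbf x$ if $\kappa_a=\Lambda\kappa_{a-1}$ at every node $a\in[n]$ that is not crowded for $\mathbf x$. We write $\Phi(\mathbf x)=\sum_i\phi(x_i)$. The following two lemmas are proved in Appendix A.

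**Lemma 1** *Let $\mathbf x,\mathbf y\in[0,1]^k$, and let $\phi$ be a potential adapted to $\mathbf x$. If $\mathbf y$ improves $\mathbf x$, then $\Phi(\mathbf x)-\Phi(\mathbf y)\ge\varepsilon$.*

**Lemma 2** *Every instance has a policy $\mathbf q$ with support size at most $(1-1/n)k+2$, and a potential adapted to $\mathbf r_{\mathbf q}$, such that $\Phi(\mathbf r_{\mathbf q})\le\min_{\mathbf q'}\Phi(\mathbf r_{\mathbf q'})+\varepsilon/2$.*

By Lemma 1, the policy in Lemma 2 cannot be improved. This proves the upper bound.

**Theorem 2** *For all $k\ge1$ and $\varepsilon\in(0,1)$, we have $s(k,\varepsilon)\le(1-e^{-1-1/\varepsilon})k+2$.*

Since $A=1/\varepsilon-O(1/\sqrt\varepsilon)$, Theorems 1 and 2 combine as follows.

**Theorem 3** *As $\varepsilon\to0$,*
$$e^{-1/\varepsilon-1}\le\liminf_{k\to\infty}\frac{k-s(k,\varepsilon)}k\le\limsup_{k\to\infty}\frac{k-s(k,\varepsilon)}k\le e^{-1/\varepsilon+O(1/\sqrt\varepsilon)}.$$

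Some upper limit on $\varepsilon$ is necessary in Theorem 1, because logarithmic support suffices for fixed $\varepsilon>1/2$ (Appendix B).

## 4. Theoretical Analysis

In this section, we prove Theorem 1. We construct two polytopes and then combine them into an instance. Set
$$R=2\left\lceil(2k^3/\varepsilon)^{1/12}\right\rceil,\qquad N=18R^2,\qquad \rho=2/R,$$
$$M=k-1-24RN,\qquad m=\lfloor(1-e^{-A})M\rfloor.$$
Then $R\ge4$, $\rho^{12}\le\varepsilon/(2k^3)$ and $M=k-O(k^{3/4})$. We take $k$ large enough that $m\ge2$. Note that $m<M$.

### 4.1. One digit of the counter

We need a set of states in which every state of low cost can be improved at a very small extra cost. Henzinger et al. (2022, Example 7) give a finite chain with a similar property. Our set must be convex, so the property has to hold for all mixtures as well.

Call an array $\mathbf d\in\mathbb R^{2R\times N}$ **admissible** if there are $\lambda_1,\dots,\lambda_{2R}\ge0$ with sum at most $1$ such that every row $b$ satisfies
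$$d_{b,1}=\dots=d_{b,b}=\lambda_b,\qquad \tfrac23\lambda_b\ge d_{b,b+1}\ge\dots\ge d_{b,N}\ge0.$$
We regard arrays as vectors of length $2RN$. A **state** is a pair $g=(\mathbf d,u)$, with $\mathbf d$ admissible and $u\ge0$, whose cost
$$c(g)=\|\mathbf d\|_1/R+u$$
is at most $2$. The states form a polytope $\mathcal G$ containing the zero state, and $c$ is linear on $\mathcal G$. Define
$$\mathbf f(g)=\varepsilon\left(5\cdot\mathbf 1-\tfrac92\mathbf d-\tfrac u4\mathbf 1\right)\in[0,5\varepsilon]^{2RN}.$$

The admissible arrays are the convex hull of zero and at most $2RN$ arrays with a single nonzero row of the form $(1,\dots,1,\frac23,\dots,\frac23,0,\dots,0)$. The polytope $\mathcal G$ is the product of this set with $[0,2]$, cut by one halfspace. The cut creates at most one vertex per edge, so $\mathcal G$ has $O(R^6)$ vertices.

**Lemma 3** *If $g\in\mathcal G$ and $c(g)\le1$, then there is $g'\in\mathcal G$ such that $c(g')\le c(g)+\rho$ and $\mathbf f(g')$ improves $\mathbf f(g)$.*

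**Proof** Write $g=(\mathbf d,u)$ and $a_i=\sigma_i(\mathbf d)$. We first find $b\ge0$ and $\lambda\in(2/3,1]$ such that
$$a_1=\dots=a_b=\lambda,\qquad a_{b+1}\le\tfrac23\lambda. \tag{3}$$
If some row $b$ has $\lambda_b>2/3$, take this $b$ and $\lambda=\lambda_b$. All entries in other rows are below $1/3$, so (3) holds. Otherwise all entries are at most $2/3$, and we take $b=0$ and $\lambda=1$.

Since $2b/3\le\|\mathbf d\|_1\le R$, we have $b+1\le2R$. Let $\mathbf d'$ be zero outside row $b+1$, and let that row be
$$(\underbrace{\lambda,\dots,\lambda}_{b+1},a_{b+2},\dots,a_N).$$
By (3), $\mathbf d'$ is admissible and $\|\mathbf d'\|_1\le\|\mathbf d\|_1+1$. Put $u'=u+1/R$ and $g'=(\mathbf d',u')$. Then $c(g')\le c(g)+\rho\le2$.

For $i\le N$ we have $\sigma_i(\mathbf d')\ge a_i$. For $i>N$ we have $a_i\le R/N=1/(18R)$. In both cases,
$$\tfrac92\sigma_i(\mathbf d')+\tfrac14u'\ge\tfrac92a_i+\tfrac14u.$$
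At $i=b+1$, the two sides differ by at least $\frac92\cdot\frac\lambda3>1$. Hence every sorted entry of $\mathbf f(g')$ is at most the corresponding sorted entry of $\mathbf f(g)$, and one is smaller by more than $\varepsilon$. ∎

### 4.2. A polytope whose sorted points have large support

Let
$$\delta=\frac\varepsilon M,\qquad U=\varepsilon\sqrt{2B},\qquad V=\varepsilon B-U,\qquad w_i=\frac1V+\frac{M-i}{MU}\quad(i<m).$$
Since $0<V<1$, we have $w_i\ge1$. For $\mathbf x\in\mathbb R^M$ and $i<m$, define
$$\alpha_i(\mathbf x)=w_i(x_i-x_{i+1}+\delta).$$
Let $\mathcal P$ consist of the vectors $\mathbf x\in\mathbb R^M$ with $\sum_ix_i=0$ and
$$\alpha_i(\mathbf x)\ge0\ \ (i<m),\qquad \sum_{i<m}\alpha_i(\mathbf x)\le1,\qquad x_m\ge x_{m+1}\ge\dots\ge x_M\ge x_m-\varepsilon. \tag{4}$$

The gaps $x_i-x_{i+1}$ are coordinates on the zero-sum hyperplane. Indeed,
$$\mathbf x=\sum_{i=1}^{M-1}(x_i-x_{i+1})\boldsymbol\theta_i, \tag{5}$$
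where $\boldsymbol\theta_i$ has its first $i$ entries equal to $(M-i)/M$ and the rest equal to $-i/M$. In these coordinates, $\mathcal P$ is a product of two simplices. It has at most $M^2$ vertices, and at each vertex $(\alpha_i)_{i<m}$ is either zero or a standard basis vector.

For $\mathbf x\in\mathcal P$, equation (5) reads
$$\mathbf x=\sum_{i<m}\alpha_i(\mathbf x)\frac{\boldsymbol\theta_i}{w_i}-\delta\sum_{i<m}\boldsymbol\theta_i+\sum_{i=m}^{M-1}(x_i-x_{i+1})\boldsymbol\theta_i.$$
The entries of $\boldsymbol\theta_i/w_i$ lie in $[-V,U]$, and each of the last two terms has entries in $[-\varepsilon,\varepsilon]$. Therefore
$$\mathcal P\subseteq[-V-2\varepsilon,\ U+2\varepsilon]^M,\qquad\text{where } U+V+4\varepsilon=1-65\varepsilon. \tag{6}$$

**Lemma 4** *Let $\mathbf z\in\mathbb R^M$ be nonincreasing with sum zero. If $z_1\le\varepsilon$, $z_m\ge-A\varepsilon$ and $z_m-z_M\le\varepsilon$, then $\mathbf z\in\mathcal P$.*

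**Proof** Only the bound on $\sum_{i<m}\alpha_i$ needs checking. By (5), $z_1=\sum_i(z_i-z_{i+1})(M-i)/M$, and all terms are nonnegative. Thus
$$\sum_{i<m}\alpha_i(\mathbf z)\le\frac{z_1-z_m+\varepsilon}V+\frac{z_1+\varepsilon}U\le\frac{(A+2)\varepsilon}V+\frac{2\varepsilon}U.$$
We have $A+2=(\sqrt B-\sqrt2)^2$ and $V=\varepsilon\sqrt B(\sqrt B-\sqrt2)$. So the right side equals $(1-\sqrt{2/B})+\sqrt{2/B}=1$. ∎

The next lemma is the source of the factor $e^{-A}$. Its proof uses equalizing transfers in the sense of Dalton (1920).

**Lemma 5** *Suppose $\mathbf x\in\mathcal P$ is not improved by any point of $\mathcal P$. Then its nonincreasing rearrangement $\mathbf z$ belongs to $\mathcal P$.*

**Proof** We check the three conditions of Lemma 4. That lemma gives $\mathbf 0\in\mathcal P$. Since $\mathbf 0$ does not improve $\mathbf x$, we have $z_1\le\varepsilon$.

By (4), at most $m-1$ entries of $\mathbf x$ exceed $x_m$, so $z_m\le x_m$. Also, every entry is at least $x_m-\varepsilon$: for $i<m$ this holds because each gap is at least $-\delta$, and for $i\ge m$ it is part of (4). Hence $z_m-z_M\le\varepsilon$.

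Let $\bar z_j$ be the mean of $z_j,\dots,z_M$. We show by induction that, for $j\le m$,
$$\bar z_j\ge-\varepsilon\sum_{i<j}\frac1{M-i}\ge-\varepsilon\log\frac M{M-m}\ge-A\varepsilon. \tag{7}$$
The last two inequalities follow from comparison with an integral and the choice of $m$. The first holds for $j=1$ because $\bar z_1=0$.

Suppose (7) holds for some $j<m$. By Lemma 4, the nonincreasing vector $(z_1,\dots,z_{j-1},\bar z_j,\dots,\bar z_j)$ belongs to $\mathcal P$. It does not improve $\mathbf x$, so $z_j-\bar z_j\le\varepsilon$. It follows that
$$\bar z_{j+1}=\bar z_j-\frac{z_j-\bar z_j}{M-j}\ge\bar z_j-\frac\varepsilon{M-j},$$
which completes the induction. In particular, $z_m\ge\bar z_m\ge-A\varepsilon$. ∎

### 4.3. Proof of Theorem 1

**The instance** Let $\mathcal K=\mathcal P\times\mathcal G^{12}$. For a point $(\mathbf x,g_1,\dots,g_{12})\in\mathcal K$, define a reward and a total cost by
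$$\beta(\mathbf x)=\frac12+\frac1{M^2}\sum_{j=1}^{M-1}\sum_{i\le j}x_i,\qquad C=\sum_{l=1}^{12}\rho^{l-1}c(g_l).$$
By (6) and $\rho\le1/2$, we have $\beta\in[0,1]$ and $C\in[0,4]$. Define an affine map $F:\mathcal K\to[0,1]^k$ with the following blocks of coordinates.

| Block | Size | Value | Range of entries |
|---|---|---|---|
| Main | $M$ | $(67\varepsilon+V)\mathbf 1+\mathbf x$ | $[65\varepsilon,1]$ |
| Budget | $1$ | $\varepsilon(61+C-\beta(\mathbf x))$ | $[60\varepsilon,65\varepsilon]$ |
| Digit $l\in[12]$ | $2RN$ | $5(12-l)\varepsilon\mathbf 1+\mathbf f(g_l)$ | $[5(12-l)\varepsilon,\,5(13-l)\varepsilon]$ |

Let $\mathcal D^{(i)}$ be uniform on $\{i\}\times[0,1]$, with label always $0$. For each vertex $v$ of $\mathcal K$, include in $\mathcal H$ the classifier that predicts $1$ at $(i,t)$ exactly when $t\le F_i(v)$. Its risk vector is $F(v)$. Hence $|\mathcal H|=k^{O(1)}$, and the risk vectors of policies are exactly the points of $F(\mathcal K)$.

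For $i<m$, let $\mathcal H_i$ be the set of hypotheses whose main block has $\alpha_i(\mathbf x)=1$. These $m-1$ sets are pairwise disjoint.

The ranges of the blocks are ordered, so sorting a risk vector amounts to sorting each block. Consequently, an improvement within one block improves the whole vector, provided that no sorted entry of an earlier block increases.

**Constraints on an optimal policy** Let $\mathbf q$ be $\varepsilon$-lex-min-max optimal, and write $\mathbf r_{\mathbf q}=F(\mathbf x,g_1,\dots,g_{12})$. The main block comes first, so no point of $\mathcal P$ improves $\mathbf x$. By Lemma 5, the nonincreasing rearrangement $\mathbf z$ of $\mathbf x$ lies in $\mathcal P$.

Next, $c(g_1)\le1$. Otherwise, resetting all digits to the zero state would preserve the main block and lower the budget coordinate by $\varepsilon C>\varepsilon$.

We claim that
$$\beta(\mathbf z)-\beta(\mathbf x)<\rho^{12}. \tag{8}$$
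Suppose not, and let $l$ be the largest index with $c(g_l)\le1$. Form a new point of $\mathcal K$ as follows:

1. Replace $\mathbf x$ by $\mathbf z$.
2. Replace $g_l$ by the state given by Lemma 3.
3. If $l<12$, replace $g_{l+1}$ by the zero state.

The second change raises $C$ by at most $\rho^l$. If $l<12$, the third lowers $C$ by $\rho^lc(g_{l+1})>\rho^l$. So in every case $C$ rises by at most $\rho^{12}$, while $\beta$ rises by at least $\rho^{12}$. The budget coordinate therefore does not increase. The sorted main block and the digits before $l$ are unchanged, and digit $l$ is improved. This contradicts the optimality of $\mathbf q$ and proves (8).

**Counting hypotheses** Every prefix sum of $\mathbf z$ is at least the corresponding prefix sum of $\mathbf x$. Moreover, for $i<m$,
$$z_1+\dots+z_i\ge x_1+\dots+x_{i-1}+x_{i+1}.$$
Together with (8), this gives
$$x_{i+1}-x_i\le M^2\big(\beta(\mathbf z)-\beta(\mathbf x)\big)<M^2\rho^{12}\le\delta/2.$$
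The function $\alpha_i$ is affine, and it equals $1$ on $\mathcal H_i$ and $0$ on all other hypotheses. Hence
$$\mathbf q(\mathcal H_i)=\alpha_i(\mathbf x)\ge\frac{w_i\delta}2\ge\frac\varepsilon{2k}\qquad\text{for all } i<m.$$
Since $m-1=(1-e^{-A})k-O(k^{3/4})$, the theorem follows. ∎

## 5. Conclusion and Future Work

We showed that approximation reduces the support of min-max and lex-min-max policies by very different amounts. A constant error makes the former logarithmic in $k$. For the latter, it saves only an $e^{-(1+o(1))/\varepsilon}$ fraction of the $k$ hypotheses in the worst case.

Several questions remain. First, the support complexity is linear for $\varepsilon\le1/80$ and at most logarithmic for $\varepsilon>1/2$, and we have not located the transition. Second, the exponents in Theorem 3 differ by $O(1/\sqrt\varepsilon)$. Third, Theorem 2 is an existence result, and we do not know whether such a policy can be found in polynomial time.

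## Appendix A. Proofs of Lemmas 1 and 2

### A.1. Proof of Lemma 1

We first record a property of the nodes. For $1\le b\le n-2$, exchanging the order of summation gives $\sum_{a\le b}t_a=(b+1)t_{b+1}-b\varepsilon$. Also, $t_{b+1}/b\ge\varepsilon/(b+1)\ge t_{b+2}-t_{b+1}$. Therefore
$$\frac1b\sum_{a\le b}t_a\ge t_{b+2}-\varepsilon. \tag{9}$$

Suppose $\mathbf y$ improves $\mathbf x$ at rank $j$, and put $\tau=\sigma_j(\mathbf x)-\varepsilon$. Then $\tau>\sigma_j(\mathbf y)\ge0$. Since $\phi$ is increasing, (1) gives
$$\Phi(\mathbf x)-\Phi(\mathbf y)\ge\Gamma:=\sum_{i\ge j}\big(\phi(\sigma_i(\mathbf x))-\phi(\tau)\big).$$
We have $t_2<\varepsilon<\sigma_j(\mathbf x)\le1<t_n$. So there is $b\in[n-2]$ with $t_{b+1}<\sigma_j(\mathbf x)\le t_{b+2}$, and (9) yields
$$\sum_{a\le b}(t_a-\tau)\ge0. \tag{10}$$
In particular, $t_a\ge\tau$ for all $a\ge b$. We show that $\Gamma\ge\varepsilon$ in two cases.

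**Case 1: some node $a\le b$ with $t_a>\tau$ is not crowded.** The interval $[\tau,\sigma_j(\mathbf x)]$ contains $[t_a,t_{a+1}]$, which has length at least $\varepsilon/n$. The term $i=j$ of $\Gamma$ is thus at least $\Lambda\kappa_{a-1}\varepsilon/n=k\kappa_{a-1}$. Each other term is at least $\phi(0)-\phi(\tau)\ge-\kappa_{a-1}$, because $\tau<t_a$ and $\tau\le1$. Hence $\Gamma\ge\kappa_{a-1}\ge1$.

**Case 2: every node $a\le b$ with $t_a>\tau$ is crowded.** Let $\mu^*=\max_a\mu_a(\mathbf x)$. Using $v-\tau=\sum_a(t_a-\tau)\psi_a(v)$, we obtain
$$\begin{aligned}
\sum_{i>j}(\sigma_i(\mathbf x)-\tau)
&=\sum_{a=1}^n(t_a-\tau)\sum_{i>j}\psi_a(\sigma_i(\mathbf x))\\
&\ge\sum_{a\le b}(t_a-\tau)\mu_a(\mathbf x)
\ \ge\ \mu^*\sum_{a\le b}(t_a-\tau)\ \ge\ 0.
\end{aligned}$$
The first inequality drops the nonnegative terms with $a>b$. It also uses that the $j$ largest entries of $\mathbf x$ exceed $t_{b+1}$, and so contribute no mass to nodes $a\le b$. The second holds term by term, since $\mu_a=\mu^*$ when $t_a>\tau$ and $\mu_a\le\mu^*$ otherwise. The third is (10).

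Finally, let $\kappa\ge1$ be a subgradient of $\phi$ at $\tau$. By convexity,
$$\Gamma\ge\kappa\Big(\varepsilon+\sum_{i>j}(\sigma_i(\mathbf x)-\tau)\Big)\ge\varepsilon.\qquad∎$$

### A.2. Proof of Lemma 2

**A generic perturbation** We remove degeneracy by a perturbation, as is standard in linear programming (Charnes, 1952). For $S\subseteq\mathcal H$ and nonempty $I\subseteq[k]$, let
$$L_{S,I}=\left\{(\nu-\langle\mathbf p,\mathbf r_h\rangle)_{h\in S}\ :\ \nu\in\mathbb R,\ \mathbf p\in\mathbb R^k\text{ is constant on }I\right\}.$$
This is a subspace of $\mathbb R^S$ of dimension at most $k-|I|+2$. Finitely many proper subspaces cannot cover a cube. So we can fix $\boldsymbol\xi\in[0,\varepsilon/2]^{\mathcal H}$ such that, for all $S$ and $I$,
$$\boldsymbol\xi|_S\in L_{S,I}\quad\Longrightarrow\quad|S|\le k-|I|+2. \tag{11}$$

**Choosing the potential** For $\boldsymbol\pi\in\Delta([n])$, let $\phi_{\boldsymbol\pi}$ be the potential with slope ratios
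$$\kappa_a/\kappa_{a-1}=\Lambda^{1-\pi_a/\|\boldsymbol\pi\|_\infty}\qquad(a\in[n]),$$
and let $\Phi_{\boldsymbol\pi}$ be the corresponding sum. Consider the following correspondence on $\Delta(\mathcal H)\times\Delta([n])$:
$$(\mathbf q,\boldsymbol\pi)\ \mapsto\ \operatorname*{argmin}_{\mathbf q'}\big\{\Phi_{\boldsymbol\pi}(\mathbf r_{\mathbf q'})+\langle\boldsymbol\xi,\mathbf q'\rangle\big\}\ \times\ \operatorname*{argmax}_{\boldsymbol\pi'}\sum_a\pi'_a\,\mu_a(\mathbf r_{\mathbf q}).$$

Kakutani's theorem (1941) states that a correspondence from a nonempty compact convex subset of Euclidean space to itself has a fixed point if its graph is closed and its values are nonempty and convex. Here both objectives are jointly continuous, which gives nonempty values and a closed graph. The first is convex in $\mathbf q'$ and the second is linear in $\boldsymbol\pi'$, which gives convex values.

Let $(\mathbf q,\boldsymbol\pi)$ be a fixed point, and write $\mathbf x=\mathbf r_{\mathbf q}$ and $\phi=\phi_{\boldsymbol\pi}$. The distribution $\boldsymbol\pi$ is supported on crowded nodes. Every other node has slope ratio $\Lambda$, so $\phi$ is adapted to $\mathbf x$. Since $\langle\boldsymbol\xi,\mathbf q'\rangle\in[0,\varepsilon/2]$ for every policy $\mathbf q'$, the policy $\mathbf q$ minimizes $\Phi$ to within $\varepsilon/2$.

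**Bounding the support** Choose $a$ with $\pi_a=\|\boldsymbol\pi\|_\infty$. This node is crowded and has slope ratio $1$, so $\phi$ is affine on $(t_{a-1},t_{a+1})$. Let $I=\{i:\psi_a(x_i)>0\}$. Then $|I|\ge\mu_a(\mathbf x)\ge k/n$, and $x_i\in(t_{a-1},t_{a+1})$ for all $i\in I$.

By the optimality condition for convex minimization, there are subgradients $p_i\in\partial\phi(x_i)$ such that $\mathbf q$ minimizes the linear function
$$\mathbf q'\mapsto\sum_h\mathbf q'(h)\big(\langle\mathbf p,\mathbf r_h\rangle+\xi_h\big)$$
over $\Delta(\mathcal H)$. Thus $\langle\mathbf p,\mathbf r_h\rangle+\xi_h$ is constant on the support $S$ of $\mathbf q$. Moreover, $p_i=\kappa_a$ for all $i\in I$. Hence $\boldsymbol\xi|_S\in L_{S,I}$, and (11) gives $|S|\le(1-1/n)k+2$. ∎

## Appendix B. Extension to Coarse Accuracy

When $\varepsilon>1/2$, the sampling argument of Althöfer (1994) and Lipton and Young (1994) does apply, provided that we sample from a suitable policy.

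**Theorem 4** *If $\varepsilon=1/2+\eta$ with $\eta\in(0,1/2)$, then $s(k,\varepsilon)\le\lceil\log(2k)/(2\eta^2)\rceil$.*

**Proof** Choose a policy whose risk vector $\mathbf z$ has as few entries above $1/2$ as possible. Draw $\lceil\log(2k)/(2\eta^2)\rceil$ hypotheses independently from it, and let $\mathbf x$ be the risk vector of their uniform mixture. By Hoeffding's inequality and a union bound, some draw satisfies $\mathbf x\le\mathbf z+\eta\mathbf 1$.

Suppose that the risk vector $\mathbf y$ of some policy improves this $\mathbf x$ at rank $j$. Then $\sigma_j(\mathbf x)>\varepsilon$, so $\sigma_j(\mathbf z)>1/2$. On the other hand, $\sigma_j(\mathbf y)<1-\varepsilon<1/2$. Thus $\mathbf y$ has fewer entries above $1/2$ than $\mathbf z$, a contradiction. ∎
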